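# Clustering Axis-Parallel Flats: Bicriteria Hardness for Two Centers and an ETH-Tight Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A data point with Δ missing entries is an axis-parallel flat of dimension Δ. The k-center problem for such data asks for k balls of minimum common radius that together meet n given flats in $\mathbb R^d$. We prove two lower bounds, which address two gaps left by Lee and Schulman.

1) **Two centers.** For every fixed $k\ge2$ and small $\varepsilon>0$, it is NP-hard to distinguish instances where two balls of radius $\varepsilon R$ suffice from instances where k balls of radius $(1-\varepsilon)R$ do not. Here R is the radius achieved by a single ball at the origin. So unless P = NP, axis-parallel 2-center has no constant-factor approximation, even when any constant number of centers may be used. The hard instances have ±1 entries and two antipodal planted centers. For such instances, $O(\log n)$ centers do achieve the promised radius up to a constant factor.

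2) **General k.** Under the exponential time hypothesis, no algorithm achieves any approximation ratio in time $2^{o(k\Delta\log k)}\mathrm{poly}(n,d)$. The hard instances have $\Delta=\Theta(\sqrt k)$. For fixed accuracy, this matches the exponent of the Lee–Schulman approximation scheme, including its logarithm.

The first result is a reduction from ordinary Label Cover. Its analysis combines Talagrand's inequality with Lebesgue's covering theorem.

## 1 Introduction

Records in a data table are often incomplete. Gao, Langberg and Schulman [13] proposed to represent such a record by the set of all its completions, which is an axis-parallel affine subspace, or *flat*. Clustering the flats then amounts to filling in the table so that it becomes as well clustered as possible.

Lee and Schulman [20] studied the k-center objective in this model. They gave a $(1+\varepsilon)$-approximation in time $2^{O(k\Delta\log k(1+1/\varepsilon^2))}nd$, and they tied the problem to coloring. Deciding whether the optimal radius is zero is graph k-coloring, so for $k\ge3$ no ratio is achievable in polynomial time unless P = NP. For $k=2$, where graph coloring is easy, they obtained an $O(\Delta^{1/4})$-approximation and a hardness factor of only $2/\sqrt3$.

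This leaves two questions. First, if incomplete data form two tight clusters, can we efficiently find a clustering of comparable radius, perhaps using a few more centers? Second, must the product $k\Delta$ appear in the exponent? Lee and Schulman pose the second question explicitly. They ask whether time $2^{O(\Delta+k\log k)}$ is possible, or whether time $2^{o(k\Delta)}$ can be excluded. We answer both questions.

### 1.1 Related Work

Later algorithmic work includes approximation schemes for k-means of axis-parallel flats [5, 10], coresets [4], and parameterized exact algorithms for binary data [11, 12]. Their bounds are exponential in the relevant parameters. To our knowledge, the lower bounds of [20] remain the best published ones for the two questions above.

For flats that are not axis-parallel, the reduction in [20] and the hypergraph coloring theorem of Dinur, Regev and Smyth [9] already show that constantly many extra centers do not help. That argument works at radius zero, where the axis-parallel problem is easy.

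Two graph problems are close to ours. Min-max s–t cut, which bounds the error at every vertex, is NP-hard to approximate below factor 2 [19]. A recent preprint shows that Min-UnCut has no constant-factor approximation unless P = NP [23]. That result concerns the total error, and both results concern solutions with exactly two sides.

Our first theorem can be read as a statement about covering constraints by several assignments, in the sense of [8, 15]. Bhangale, Harsha and Varma [3] proved covering hardness for all non-odd predicates, assuming a covering version of the Unique Games Conjecture and allowing several assignments in the YES case. We need a single assignment and a nearly unanimous predicate.

Several ingredients of our proofs have precedents.

- The coordinates of the first reduction are folded long codes [2].
- The distributions in Lemma 3.3 are fractional certificates in the sense of Aaronson [1]. Lovett and Zhang [22] combined such certificates with Talagrand's inequality.
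- Lemma 3.4 is a relative of the influence bound in [7].
- The use of topology to defeat any constant number of colors goes back to [9].
- The second reduction packs logarithmically many bits into one choice, as in [6, 21].

### 1.2 Our Results

All results concern axis-parallel flats. Table 1 compares them with earlier bounds.

**1) Two centers against any constant number.** In Section 3 we build instances in which every flat is at the same distance R from the origin. Even when two centers achieve radius $\varepsilon R$, it is NP-hard to achieve $(1-\varepsilon)R$ with k centers, for any fixed k and ε. The hardness factor $2/\sqrt3$ thus becomes an arbitrary constant, and it survives any constant number of extra centers. We also deduce hardness of noisy rank-one matrix completion against bounded completions of any constant rank, when error is measured in the worst row.

**2) Logarithmically many centers.** In Section 4 we observe that standard semidefinite rounding handles the YES instances of Section 3 with $O(\log n)$ centers.

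**3) The optimal exponent.** In Section 5 we show that time $2^{o(k\Delta\log k)}\mathrm{poly}(n,d)$ is impossible under the exponential time hypothesis (ETH), already for $\Delta=\Theta(\sqrt k)$. The bound holds for deciding whether the optimum is zero. It therefore applies to every ratio, and to k-means and k-median as well.

| | Lee and Schulman [20] | This paper |
|---|---|---|
| Hardness factor for $k=2$ | $2/\sqrt3$, with 2 centers | **any constant, with any constant number of centers** |
| Time excluded by ETH | $2^{o(\Delta)}$ for fixed $k\ge 3$; $2^{o(\sqrt k)}$ for fixed $\Delta\ge3$ | $\mathbf{2^{o(k\Delta\log k)}}$, for $\Delta=\Theta(\sqrt k)$ |

*Table 1: Lower bounds for axis-parallel flats.*

## 2 Preliminaries

We write an axis-parallel flat as a vector $l\in(\mathbb R\cup\{\sim\})^d$, where $\sim$ marks a free coordinate. Its distance to a point c is given by
$$\mathrm{dist}(c,l)^2=\sum_{j:\,l_j\ne\sim}(c_j-l_j)^2 .$$
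For a set $\mathcal L$ of n flats, Δ is the largest dimension of a member. We let $R^*(k,\mathcal L)$ be the least radius for which k balls can meet all members.

A *sign flat of weight r* has exactly r fixed coordinates, each equal to ±1. Its distance from the origin is $\sqrt r$. Let $\langle l,c\rangle$ be the sum of $l_jc_j$ over the fixed coordinates. Then
$$\mathrm{dist}(c,l)^2\ge r-2\langle l,c\rangle\ \text{ for all } c,\qquad \mathrm{dist}(c,l)^2=2r-2\langle l,c\rangle\ \text{ for } c\in\{\pm1\}^d. \tag{1}$$
Clipping a center to $[-1,1]^d$ does not increase its distance to any sign flat.

A Label Cover instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling λ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. We use three known theorems.

**Theorem 2.1 (PCP theorem and parallel repetition [24]; see [3, Theorem 2.5]).** *For every $\delta>0$ there are constant alphabet sizes and a constant degree bound for which it is NP-hard to distinguish satisfiable Label Cover instances from those in which every labeling satisfies less than a δ fraction of the edges.*

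**Theorem 2.2 (Talagrand [25]).** *Let A and B be events of positive probability in a finite product probability space $\prod_a\Omega_a$. There is $\omega'\in B$ such that for every nonnegative vector $(h_a)$, some $\omega\in A$ satisfies*
$$\sum_{a:\,\omega_a\ne\omega'_a}h_a\le2\|h\|_2\sqrt{\ln\frac1{\Pr[A]\Pr[B]}} .$$

This is the inequality $\mathbb E\exp(d_T(\cdot,A)^2/4)\le1/\Pr[A]$ for the convex distance $d_T$, applied to the point of B nearest to A.

**Theorem 2.3 (Lebesgue; see [17, Chapter IV]).** *If finitely many closed sets cover a D-dimensional cube and none of them meets two opposite facets, then some $D+1$ of them have a common point.*

## 3 Hardness of 2-Clustering with Extra Centers

**Theorem 3.1.** *For every integer $k\ge2$ and every $\varepsilon\in(0,1/2)$ there is an integer r such that, given a set $\mathcal L$ of sign flats of weight r, it is NP-hard to distinguish the following cases.*

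- *YES: some $c\in\{\pm1\}^d$ has $|\langle l,c\rangle|\ge(1-\varepsilon)r$ for every $l\in\mathcal L$.*
- *NO: for all $c_1,\dots,c_k\in[-1,1]^d$, some $l\in\mathcal L$ has $\langle l,c_h\rangle\le\varepsilon r$ for every h.*

By (1), the centers $\pm c$ give $R^*(2,\mathcal L)\le\sqrt{2\varepsilon r}$ in the YES case, while $R^*(k,\mathcal L)\ge\sqrt{(1-2\varepsilon)r}$ in the NO case. After renaming ε, this is the gap stated in the abstract. It also gives the first part of the following corollary.

**Corollary 3.2.** *Fix $k\ge2$, $\rho\ge1$ and $\varepsilon\in(0,1/5)$.*

*(a) Unless P = NP, no polynomial-time algorithm always finds k centers of radius at most $\rho R^*(2,\mathcal L)$ for axis-parallel flats.*

*(b) Given a partial ±1 matrix, it is NP-hard to distinguish two cases. In the first, a rank-one ±1 matrix agrees with a $1-\varepsilon$ fraction of the observed entries of every row. In the second, every matrix of rank at most k with entries in $[-1,1]$ has mean squared error at least $1-\varepsilon$ on the observed entries of some row.*

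Part (b) is a rank-one, worst-row counterpart of the conditional hardness results in [16].

### 3.1 The reduction

The constants are chosen in the following order, where $\beta=\beta(K,\alpha)$ comes from Lemma 3.4:
$$\alpha=\frac\varepsilon8,\quad K=\Big\lceil\frac k\alpha+1\Big\rceil^k,\quad D=\Big\lceil\frac K\beta\Big\rceil,\quad T=\Big\lceil\frac{24\cdot2^DK}\alpha\Big\rceil,\quad \delta=\frac1{D^3(2T+1)^{2D}} .$$
Take a Label Cover instance from Theorem 2.1 with this δ.

A *site* is a tuple $\mathbf p\in(U\cup V)^D$. A *predicate at* $\mathbf p$ is a ±1-valued function on the product of the alphabets of $p_1,\dots,p_D$. Predicates at different sites are regarded as different. For a labeling λ we write $x[\lambda]=x(\lambda(p_1),\dots,\lambda(p_D))$.

A *local labeling* at $\mathbf p$ labels the vertices of $\mathbf p$ and their neighbors, and satisfies every edge with an endpoint in $\mathbf p$. We assume that every site has one, since otherwise the instance is detectably unsatisfiable. The number of local labelings at a site is bounded by a constant M. Fix an integer $r>32\varepsilon^{-2}\ln(M+k)$.

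Let $\mathcal Z$ be the set of predicates at sites in $U^D$. Let $\mathcal Z(\mathbf p)\subseteq\mathcal Z$ consist of those at sites $\mathbf u$ in which each $u_j$ is equal or adjacent to $p_j$.

**Coordinates.** There is one coordinate for each $i\in[r]$ and each pair $\{z,-z\}\subseteq\mathcal Z$. We view a point of $\mathbb R^d$ as a function c on $[r]\times\mathcal Z$ with $c(i,-z)=-c(i,z)$.

**Flats.** Consider any predicate x at any site $\mathbf p$, and any $z_1,\dots,z_r\in\mathcal Z(\mathbf p)$. Suppose that for every local labeling λ at $\mathbf p$, at most $\varepsilon r/2$ indices i have $z_i[\lambda]\ne x[\lambda]$. Then $\mathcal L$ contains the sign flat
$$l=\{c:\ c(i,z_i)=1\text{ for all }i\in[r]\}.$$

For this flat, $\langle l,c\rangle=\sum_ic(i,z_i)$. Each site contributes constantly many flats and coordinates, so the reduction runs in polynomial time. If a labeling λ satisfies every edge, then $c(i,z)=z[\lambda]$ witnesses the YES case.

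### 3.2 From centers to a labeling

For the rest of the section, suppose that the NO case fails. That is, there are $c_1,\dots,c_k\in[-1,1]^d$ such that every flat has $\langle l,c_h\rangle>\varepsilon r$ for some h. The minimax theorem turns these centers into local information about labels.

**Lemma 3.3.** *There are functions $G_1,\dots,G_K:\mathcal Z\to\mathbb R$ with $G_\kappa(-z)=-G_\kappa(z)$ and the following property. Every predicate x, at any site $\mathbf p$, has a color $\kappa(x)\in[K]$ and a distribution $w_x$ on local labelings at $\mathbf p$ such that for all $z\in\mathcal Z(\mathbf p)$,*
$$\Pr_{\lambda\sim w_x}\big[z[\lambda]\ne x[\lambda]\big]\le\alpha\quad\Longrightarrow\quad G_{\kappa(x)}(z)>0 .$$

See Appendix A for the proof. We would like the distributions $w_x$ at the two ends of an edge to agree. A single edge cannot force this. As a predicate is deformed from one end to the other, a solution can switch labels at a wall and let another center serve the flats on the wall. We therefore deform along D edges at once. The D walls must meet, and for large D there are too few colors to serve the meeting point.

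Fix $\mathbf e\in E^D$, with $e_j=(u_j,v_j)$. A *type* is a vector $\tau\in\{0,1\}^D$. A *token* is a pair $(\tau,b)$, where $b_j\in\Sigma_V$ if $\tau_j=0$ and $b_j\in\Sigma_U$ if $\tau_j=1$. Independently give every token a uniform sign and a uniform *rank* in $[T]$. Call the outcome ω.

For a grid point $t\in\{0,\dots,2T\}^D$, put
$$\theta_\tau(t)=\min\{T,\ 2T-\|t-2T\tau\|_\infty\}.$$
A token of type τ is *active at t* if its rank is at most $\theta_\tau(t)$. Some type has $\theta_\tau(t)=T$, so all its tokens are active. Moreover, every type with $\theta_\tau(t)>0$ satisfies
$$t_j=0\Rightarrow\tau_j=0,\qquad t_j=2T\Rightarrow\tau_j=1. \tag{2}$$

Let $\mathbf p(t)$ be the site whose jth vertex is $v_j$ if $t_j=0$, and $u_j$ otherwise. We define a predicate $x_t^\omega$ at $\mathbf p(t)$. Given a tuple of labels, go through the types with $\theta_\tau(t)>0$ in lexicographic order. For each such type, turn the tuple into a token by applying $\pi_{e_j}$ wherever $\tau_j=0$ and $t_j>0$. The value of $x_t^\omega$ is the sign of the first active token obtained.

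The *color of t* is a most likely value of $\kappa(x_t^\omega)$. Let $W_t$ be the distribution of $(\lambda(v_1),\dots,\lambda(v_D))$ when ω is random and $\lambda\sim w_{x_t^\omega}$. We regard $W_t$ as a vector indexed by $\Sigma_V^D$.

**Lemma 3.4.** *There is $\beta>0$, depending only on K and α, such that the following holds for every D and every $T\ge24\cdot2^DK/\alpha$. If grid points $t,t'$ have the same color and $\|t-t'\|_\infty\le1$, then $\langle W_t,W_{t'}\rangle\ge\beta$.*

Appendix B contains the proof. Since β does not depend on D, only boundedly many label tuples are prominent near any point of the cube, however large its dimension. Theorem 2.3 then forces one tuple to be prominent on two opposite facets.

**Lemma 3.5.** *For every $\mathbf e\in E^D$ there are an index j and grid points $t,t'$ with $t_j=0$, $t'_j=2T$ and $\langle W_t,W_{t'}\rangle\ge1/D^2$.*

We prove this in Appendix C. By (2), the predicates on the facet $t_j=0$ can be generated without knowing $u_j$. Those on the opposite facet can be generated without knowing $v_j$. Appendix D uses this to extract a labeling, which completes the proofs of Theorem 3.1 and Corollary 3.2.

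## 4 Clustering with Logarithmically Many Centers

The YES instances of Theorem 3.1 become easy once logarithmically many centers are allowed.

**Theorem 4.1.** *Let $\varepsilon>0$, and suppose that n sign flats of weight r satisfy the YES condition of Theorem 3.1. A randomized polynomial-time algorithm finds, with high probability, $O(\log n)$ centers of radius $O(\sqrt{\varepsilon r})$.*

The algorithm repeats the hyperplane rounding of Goemans and Williamson [14], and each round serves each flat with constant probability. The calculation is in Appendix E.

## 5 Running Time for General k

ETH asserts that 3-SAT on N variables has no $2^{o(N)}$-time algorithm. By the sparsification lemma [18] and the standard splitting of variables, this remains true when clauses have at most three literals and every variable occurs at most three times.

**Theorem 5.1.** *Assuming ETH, no algorithm decides whether $R^*(k,\mathcal L)=0$ for axis-parallel flats in time $2^{o(k\Delta\log k)}\mathrm{poly}(n,d)$, even when $\Delta=\Theta(\sqrt k)$. Hence no algorithm with this running time achieves any approximation ratio.*

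Think of the k centers as the rows of a table with $O(\Delta)$ columns. To prove the theorem, we must store $\Omega(\log k)$ bits of a truth assignment per cell. The difficulty is that a flat can only demand that *some* row contain given symbols.

We split the rows into parts and force each data column to be a permutation within each part. The information is stored in the *positions* of the symbols. A flat can then express a clause about the positions of one symbol in three parts. Positions within a part must be distinct, so we encode each word by a line in a finite plane and let the symbol occupy any point of that line. Hall's theorem shows that distinct points can always be chosen. The full reduction is in Appendix F.

## 6 Conclusions and Future Work

Axis-parallel 2-center is easy at radius zero. At positive radius, it is NP-hard to improve appreciably on the origin with any constant number of centers. For general k, the exponent $k\Delta\log k$ is optimal under ETH as a joint function of the two parameters.

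Two quantitative questions remain. For the instances of Theorem 3.1, the number of centers that an efficient algorithm needs is more than any constant and at most $O(\log n)$. Our constants grow too quickly to approach the upper end. Also, Theorem 5.1 does not determine the best running time in every regime. When Δ is constant, we do not know whether time $2^{O(k)}\mathrm{poly}(n,d)$ is possible.

# Appendix

## A Proof of Lemma 3.3

Put $g_h(z)=\frac1r\sum_ic_h(i,z)$. This function is odd and takes values in $[-1,1]$.

Fix a predicate x at a site $\mathbf p$, and consider the following finite zero-sum game. The minimizer picks $z\in\mathcal Z(\mathbf p)$. The maximizer either picks a local labeling λ and receives $\mathbf 1[z[\lambda]\ne x[\lambda]]$, or picks $h\in[k]$ and receives $g_h(z)$.

Suppose the value of the game is at most $2\alpha=\varepsilon/4$. Draw $z_1,\dots,z_r$ independently from an optimal strategy of the minimizer. Consider the sums
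$$\sum_i\mathbf 1\big[z_i[\lambda]\ne x[\lambda]\big]\quad\text{and}\quad\sum_ic_h(i,z_i),$$
over all λ and h. There are at most $M+k$ of them. Each has expectation at most $\varepsilon r/4$ and independent terms in $[-1,1]$. By Hoeffding's inequality, each exceeds $\varepsilon r/2$ with probability at most $e^{-\varepsilon^2r/32}<1/(M+k)$. So for some outcome none does. That outcome defines a flat of $\mathcal L$ with $\langle l,c_h\rangle\le\varepsilon r/2$ for all h, contrary to our assumption on the centers.

The value therefore exceeds $2\alpha$. By the minimax theorem, there are nonnegative weights $w(\lambda)$ and $\xi_h$, of total mass 1, such that
$$w\{\lambda:z[\lambda]\ne x[\lambda]\}+\sum_h\xi_hg_h(z)>2\alpha\qquad\text{for all }z\in\mathcal Z(\mathbf p).$$
Add mass to w to obtain a probability distribution $w_x$. This does not decrease the left side. Round each $\xi_h$ down to a multiple of $\alpha/k$, which decreases the left side by at most α.

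There are at most K rounded vectors ξ. Use them as colors, and assign to the color ξ the odd function $\sum_h\xi_hg_h$. The implication in the lemma follows. ∎

## B Proof of Lemma 3.4

Put $J=\lceil12K/\alpha\rceil$, and define
$$\eta_0=1,\qquad \eta_{i+1}=\frac{\alpha^2}{36\ln\big(8K^2\,2^{4/(\alpha\eta_i)}\big)},\qquad \beta=\frac{\alpha\eta_J^2}{24K^2}.$$
The sequence $\eta_i$ is decreasing, and β depends only on K and α. Let κ be the common color of t and $t'$. We show that if $\langle W_t,W_{t'}\rangle<\beta$, then some z has both $G_\kappa(z)>0$ and $G_\kappa(-z)>0$.

**Step 1: The product space.** Call the elements of $\Sigma_U^D$ *fine labels* and those of $\Sigma_V^D$ *coarse labels*. Let $\pi=(\pi_{e_1},\dots,\pi_{e_D})$ map the former to the latter.

Every token projects to a coarse label, by applying $\pi_{e_j}$ wherever $\tau_j=1$. Let $\omega_a$ consist of the signs and ranks of the tokens that project to a. The components $\omega_a$ are independent.

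Pull $x_t^\omega$ back to a function $X^\omega$ on fine labels, by applying $\pi_{e_j}$ wherever $t_j=0$. Pull $x_{t'}^\omega$ back to $Y^\omega$ in the same way. The values $X^\omega(\ell)$ and $Y^\omega(\ell)$ depend only on the $2^D$ tokens obtained from ℓ, one of each type. In particular, they depend only on $\omega_{\pi(\ell)}$.

Let $\mu^\omega$ be the distribution of $(\lambda(u_1),\dots,\lambda(u_D))$ under $w_x$ for $x=x_t^\omega$. Let $\nu^\omega$ be the corresponding distribution for the *negated* predicate $x=-x_{t'}^\omega$. Local labelings at $\mathbf p(t)$ and $\mathbf p(t')$ satisfy every $e_j$. So for each predicate z at $(u_1,\dots,u_D)$, Lemma 3.3 gives
$$\kappa(x_t^\omega)=\kappa\ \text{ and }\ \mu^\omega\{z\ne X^\omega\}\le\alpha\quad\Longrightarrow\quad G_\kappa(z)>0, \tag{3}$$
$$\kappa(-x_{t'}^{\omega})=\kappa\ \text{ and }\ \nu^{\omega}\{z\ne Y^{\omega}\}\le\alpha\quad\Longrightarrow\quad G_\kappa(-z)>0. \tag{4}$$

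For a coarse label a, write $\mu^\omega_a=\mu^\omega(\pi^{-1}(a))$ and $\nu^\omega_a=\nu^\omega(\pi^{-1}(a))$. Flipping all signs preserves the distribution of ω and negates $x_{t'}^\omega$. Hence
$$\mathbb E\,\mu^\omega_a=W_t(a),\qquad \mathbb E\,\nu^\omega_a=W_{t'}(a),$$
and each of the two color conditions in (3) and (4) has probability at least $1/K$.

**Step 2: The change from t to $t'$.** If a type τ has different thresholds at t and $t'$, they equal θ and $\theta+1$ in some order. Call its tokens of rank $\theta+1$ *unstable*. If $\theta<T/2$, charge τ to the grid point with threshold θ. Otherwise charge it to the grid point with threshold $\theta+1$.

Condition on all signs and on which tokens are active at the charged point. A token of type τ is then unstable with probability at most $1/(T-\theta)$ in the first case, and at most $1/(\theta+1)$ in the second. Both bounds are at most $2/T$.

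Let $Q^\omega$ be the set of fine labels that have an unstable token of a type charged to t. Define $Q'^\omega$ likewise for $t'$. Membership of ℓ in these sets depends only on $\omega_{\pi(\ell)}$, and
$$X^\omega(\ell)=Y^\omega(\ell)\quad\text{for }\ell\notin Q^\omega\cup Q'^\omega. \tag{5}$$
The distribution $\mu^\omega$ is determined by the signs and by the activity at t. Therefore $\mathbb E\,\mu^\omega(Q^\omega)\le2^{D+1}/T$. By Markov's inequality, $\mu^\omega(Q^\omega)>\alpha/3$ has probability at most $1/(4K)$. The same holds for $\nu^\omega(Q'^\omega)$.

**Step 3: A gap in the weights.** For $0\le i<J$, let $m_i(\omega)$ be the sum of those $\nu^\omega_a$ that lie in $(\eta_{i+1},\eta_i]$. These sums total at most 1, so some i has $\mathbb E\,m_i\le1/J$. Fix this i and write $\eta=\eta_i$. Then $m_i>\alpha/3$ has probability at most $1/(4K)$.

The following events therefore each have probability at least $1/(2K)$:
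$$A=\{\omega:\ \kappa(x_t^\omega)=\kappa,\ \ \mu^\omega(Q^\omega)\le\alpha/3\},$$
$$B=\{\omega:\ \kappa(-x_{t'}^\omega)=\kappa,\ \ \nu^\omega(Q'^\omega)\le\alpha/3,\ \ m_i(\omega)\le\alpha/3\}.$$

**Step 4: Separating the heavy labels.** Put
$$S(\omega)=\{a:\mu^\omega_a>\alpha\eta/3\},\qquad S'(\omega)=\{a:\nu^\omega_a>\eta\}.$$
For all $\omega,\omega'$ we have $|S'(\omega')|\le1/\eta$ and $|S(\omega)|+|S'(\omega')|\le s$, where $s=4/(\alpha\eta)$. For independent $\omega$ and $\omega'$,
$$\langle W_t,W_{t'}\rangle=\mathbb E\sum_a\mu^\omega_a\nu^{\omega'}_a\ \ge\ \frac{\alpha\eta^2}3\Pr[S(\omega)\cap S'(\omega')\ne\emptyset].$$
Suppose that $\langle W_t,W_{t'}\rangle<\beta$. Then the last probability is less than $1/(8K^2)$. So with probability at least $1/(8K^2)$ we have $\omega\in A$, $\omega'\in B$ and $S(\omega)\cap S'(\omega')=\emptyset$.

Choose a uniformly random set C of coarse labels, and let
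$$A_C=\{\omega\in A:S(\omega)\subseteq C\},\qquad B_C=\{\omega'\in B:S'(\omega')\cap C=\emptyset\}.$$
A pair as above belongs to $A_C\times B_C$ with probability at least $2^{-s}$. We can thus fix C so that $\Pr[A_C]\Pr[B_C]\ge2^{-s}/(8K^2)$.

**Step 5: A close pair.** Let $\omega'\in B_C$ be the point given by Theorem 2.2 for $A_C$ and $B_C$. Put $h_a=\nu^{\omega'}_a$ if $\nu^{\omega'}_a\le\eta_{i+1}$, and $h_a=0$ otherwise. Then $\|h\|_2^2\le\eta_{i+1}$, so some $\omega\in A_C$ satisfies
$$\sum_{a:\,\omega_a\ne\omega'_a}h_a\le2\sqrt{\eta_{i+1}\ln(8K^22^s)}=\alpha/3. \tag{6}$$

Let $F=Q^\omega\cup\pi^{-1}(S'(\omega'))$. Define a predicate z at $(u_1,\dots,u_D)$ to equal $Y^{\omega'}$ on F and $X^\omega$ elsewhere.

The sets $S(\omega)$ and $S'(\omega')$ are disjoint, so
$$\mu^\omega\{z\ne X^\omega\}\le\mu^\omega(F)\le\frac\alpha3+\frac1\eta\cdot\frac{\alpha\eta}3\le\alpha .$$
By (3), $G_\kappa(z)>0$.

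Now suppose $z(\ell)\ne Y^{\omega'}(\ell)$, and let $a=\pi(\ell)$. Then $\ell\notin F$ and $X^\omega(\ell)\ne Y^{\omega'}(\ell)$. There are two cases.

- If $\omega_a=\omega'_a$, then (5) gives $\ell\in Q'^{\omega'}$. These labels have $\nu^{\omega'}$-mass at most $\alpha/3$.
- If $\omega_a\ne\omega'_a$, we use $a\notin S'(\omega')$. The weight $\nu^{\omega'}_a$ is counted either in $m_i(\omega')$ or in (6). These labels have mass at most $2\alpha/3$.

Thus $\nu^{\omega'}\{z\ne Y^{\omega'}\}\le\alpha$, and (4) gives $G_\kappa(-z)>0$. This contradicts the oddness of $G_\kappa$. ∎

## C Proof of Lemma 3.5

Extend $t\mapsto W_t$ to the real cube $[0,2T]^D$ by multilinear interpolation on unit cells. The extension is continuous. At a point y it is a convex combination $W_y=\sum_t\phi_tW_t$ over the corners of one cell, and any two of these corners are at $\ell_\infty$-distance at most 1.

Let $\phi(\kappa)$ be the total coefficient of the corners of color κ. All the vectors are probability distributions, so Lemma 3.4 and the Cauchy–Schwarz inequality give
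$$\max_aW_y(a)\ \ge\ \|W_y\|_2^2\ \ge\ \beta\sum_\kappa\phi(\kappa)^2\ \ge\ \frac\beta K\ \ge\ \frac1D .$$
Hence the closed sets $F_a=\{y:W_y(a)\ge1/D\}$ cover the cube. No point lies in more than D of them. By Theorem 2.3, some $F_a$ meets two opposite facets $y_j=0$ and $y_j=2T$.

On a facet, the interpolation uses only grid points of that facet. So there are grid points with $t_j=0$ and $t'_j=2T$ such that $W_t(a)\ge1/D$ and $W_{t'}(a)\ge1/D$. ∎

## D Proofs of Theorem 3.1 and Corollary 3.2

Completeness was shown in Section 3.1. For soundness, suppose that the NO case fails. We construct a labeling that satisfies a δ fraction of the edges.

There are at most $D(2T+1)^{2D}$ triples $(j,t,t')$ with $t_j=0$ and $t'_j=2T$. By Lemma 3.5, one of them satisfies
$$\mathbb E_{\mathbf e\in E^D}\langle W_t,W_{t'}\rangle\ge\delta .$$
Fix this triple. Then fix the edges $e_i$ with $i\ne j$ so that the inequality still holds on average over $e_j=(u,v)$.

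The site $\mathbf p(t)$ has v in position j, and the definition of $x_t^\omega$ never applies $\pi_{e_j}$. So the distribution of $x_t^\omega$ depends on $e_j$ only through v. Label v by drawing ω, drawing $\lambda\sim w_{x_t^\omega}$, and taking $\lambda(v)$.

The site $\mathbf p(t')$ has u in position j. By (2), every type used at $t'$ has $\tau_j=1$, so again $\pi_{e_j}$ is never applied. The distribution of $x_{t'}^\omega$ thus depends on $e_j$ only through u. Label u by drawing a fresh ω, drawing $\lambda'\sim w_{x_{t'}^\omega}$, and taking $\lambda'(u)$.

Make these choices independently for all vertices. Since $\lambda'$ is a local labeling, $\pi_{e_j}(\lambda'(u))=\lambda'(v)$. The edge $e_j$ is therefore satisfied whenever λ and $\lambda'$ agree on $v_1,\dots,v_D$. This has probability $\langle W_t,W_{t'}\rangle$, so the expected fraction of satisfied edges is at least δ. Theorem 3.1 now follows from Theorem 2.1.

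Part (a) of Corollary 3.2 follows from (1) by taking ε small in terms of ρ.

For part (b), apply Theorem 3.1 with $2k$ and $\varepsilon/(2k)$, and let the flats be the rows of the partial matrix. In the YES case, complete each row by c or $-c$.

In the NO case, take any matrix of rank at most k with entries in $[-1,1]$. Among its rows, choose a basis $c_1,c_2,\dots$ of the row space that spans the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Applying the NO condition to the points $\pm c_h$ gives a flat l with $|\langle l,c_h\rangle|\le\varepsilon r/(2k)$ for all h. The corresponding row y of the matrix has $\langle l,y\rangle\le\varepsilon r/2$. By (1), its squared error is at least $(1-\varepsilon)r$. ∎

## E Proof of Theorem 4.1

Use semidefinite programming to find unit vectors $y_j$ for the coordinates and $x_l$ for the flats such that
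$$\sum_{j:\,l_j\ne\sim}\|l_jy_j-x_l\|^2\le3\varepsilon r\qquad\text{for every }l .$$
By (1), the YES condition gives a one-dimensional solution with bound $2\varepsilon r$, which leaves room for numerical error.

Draw a standard Gaussian vector g and set $c_j=\operatorname{sign}\langle g,y_j\rangle$. Fix a flat l. With probability more than $0.15$ we have $\langle g,x_l\rangle\ge1$. By Markov's inequality, with probability at least $0.95$ we have $\sum_j\langle g,l_jy_j-x_l\rangle^2\le60\varepsilon r$.

Both events hold with probability at least $0.1$. In that case each coordinate with $c_j\ne l_j$ contributes at least 1 to the last sum, so $\mathrm{dist}(c,l)^2\le240\varepsilon r$. After $\lceil20\ln(2n)\rceil$ independent rounds, all flats are served except with probability at most $1/(4n)$. ∎

## F Proof of Theorem 5.1

The notation here is independent of Section 3. Take a formula with N variables, at most three literals per clause, and at most three occurrences per variable. For an integer s, put
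$$q=2^s,\qquad H=\mathbb Z_{q^4}\times\mathbb Z_{q^2/2},\qquad P=|H|=q^6/2 .$$
Choose the least $s\ge20$ with $N\le P^2\lfloor s/20\rfloor$. Then $P^2s=O(N)$. Identify the field $\mathbb F_q$ with the set of s-bit words.

**Step 1: A matrix of words.** Split the variables into groups indexed by H, each of size at most $Ps/20$. Each group has at most $3Ps/20$ occurrences.

Next assign the clauses, one at a time, to groups also indexed by H. The *load* of a pair $(i,j)$ is the number of occurrences of variables of group i in clauses of group j. Call the pair *full* if its load exceeds $s-3$. A full pair has load at least $s/2$, so each i is in at most $3P/10$ full pairs. A clause involves at most three variable groups, so some j forms no full pair with any of them. Put the clause in group j. All loads then stay at most s.

Introduce an unknown word $Y_{ij}\in\mathbb F_q$ for each $i,j\in H$. Give each occurrence counted by $(i,j)$ its own bit of $Y_{ij}$. The formula is satisfiable exactly when the words can be chosen to meet two kinds of constraints.

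- *Row constraints* make the occurrences of each variable equal. Each is a disjunction of two literals on bits of words $Y_{ij}$ with a common i.
- *Column constraints* are the original clauses. Each is a disjunction of at most three literals on bits of words $Y_{ij}$ with a common j.

**Step 2: Slots and coordinates.** A *slot* is a triple $(g,x,y)\in H\times\mathbb F_q^2$. The slots with a given g form *part g*. Let k be the number of slots, so $k=q^8/2$.

The *features* of a slot are the bits of a binary name for g, together with the bits of $y-\sigma x$ for every $\sigma\in\mathbb F_q$. There are $O(qs)$ features, and they determine the slot.

Create one *address coordinate* for each disjunction of at most three features or negated features. Also create two *data coordinates*, $(1,a)$ and $(2,a)$, for each $a\in\mathbb Z_{q^4}$. Thus $d=2q^4+O(q^3s^3)=O(q^4)$.

Suppose a set S of slots is a union of at most three sets, each defined by a conjunction of features and negated features. By distributivity, S is the set of slots satisfying some collection of address disjunctions. A flat *addressed to S* fixes those address coordinates to 1 and leaves the other address coordinates free.

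Fix a map $\sigma:\mathbb Z_{q^2/2}\to\mathbb F_q$ that takes each value $q/2$ times. Consider a literal on a bit of $Y_{ij}$, where $i=(a,u)$. Its *slot set* consists of the slots $(j-i,x,y)$ for which the word $y-\sigma(u)x$ satisfies the literal. Parts and slot sets are both defined by conjunctions as above.

**Step 3: The flats.** Identify $\mathbb Z_{q^2/2}$ with $\{0,\dots,q^2/2-1\}$. Data coordinates are free unless mentioned.

1. For each slot, take the flat that fixes every address coordinate to its truth value at that slot.
2. For each part, each data coordinate and each $u\in\{0,\dots,q^2-1\}$, take the flat addressed to that part with u in that coordinate.
3. For all $i=(a,u)$ and $j=(b,v)$ in H, take the flat addressed to part $j-i$ with u in coordinate $(1,a)$ and v in coordinate $(2,b)$.
4. For each constraint, take a flat addressed to the union of the slot sets of its literals. For a constraint in row $(a,u)$, it has u in coordinate $(1,a)$. For a constraint in column $(b,v)$, it has v in coordinate $(2,b)$.

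The construction takes polynomial time. The flats of the first kind have dimension $2q^4$, so $\Delta=\Theta(q^4)=\Theta(\sqrt k)$. Moreover,
$$k\Delta\log k=O(q^{12}s)=O(P^2s)=O(N).$$
It remains to show that k points can meet all the flats if and only if the formula is satisfiable.

**Step 4: From points to words.** Suppose k points meet all the flats. The k flats of the first kind are pairwise disjoint, so each contains exactly one point. We name each point by its slot. A flat addressed to S can only contain points whose slots lie in S.

Each part has $q^2$ points. By the flats of the second kind, every data coordinate takes each value in $\{0,\dots,q^2-1\}$ exactly once in each part.

Fix $i=(a,u)$ and $j=(b,v)$. In part $j-i$ there is a unique point with u in $(1,a)$, and a unique point with v in $(2,b)$. The flat of the third kind forces them to coincide. If this point has slot $(j-i,x,y)$, set $Y_{ij}=y-\sigma(u)x$.

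Now consider a constraint. Its flat contains a point in the slot set of one of its literals, say a literal on $Y_{ij}$. This point lies in part $j-i$ and has the data value required by the flat. By uniqueness, it is the point used to define $Y_{ij}$. So the literal is true, and all constraints hold.

**Step 5: From words to points.** Suppose the words $Y_{ij}$ meet all constraints. Create one point per slot, with address coordinates given by the truth values at that slot.

Fix a part $g=(g_1,g_2)$ and $a\in\mathbb Z_{q^4}$. For each $u\in\mathbb Z_{q^2/2}$, write $i=(a,u)$ and consider the line
$$\ell_u=\{(x,y)\in\mathbb F_q^2:\ y-\sigma(u)x=Y_{i,\,i+g}\}.$$
Any m of these lines include $p=\lceil2m/q\rceil\le q$ lines of different slopes. Those cover at least
$$pq-\binom p2\ge\frac{pq}2\ge m$$
points. By Hall's theorem, we can choose distinct points $(x_u,y_u)\in\ell_u$.

At slot $(g,x_u,y_u)$, write u in coordinate $(1,a)$, and write $u+g_2\bmod q^2/2$ in coordinate $(2,a+g_1)$. At the remaining $q^2/2$ slots of the part, write the values $q^2/2,\dots,q^2-1$ in both coordinates, one value per slot. The map $a\mapsto a+g_1$ is a bijection. So doing this for all g and a defines every data coordinate of every point exactly once.

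The flats of the first three kinds are met by construction. Every constraint has a true literal, say on $Y_{ij}$, and the point chosen for $(i,j)$ lies on the flat of that constraint.

Hence $R^*(k,\mathcal L)=0$ exactly when the formula is satisfiable. An algorithm running in time $2^{o(k\Delta\log k)}\mathrm{poly}(n,d)$ would decide satisfiability in time $2^{o(N)}$, contradicting ETH. ∎
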